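# Value-Alignment in Pedagogical Crowdsourcing: A Short Proof via Differentiation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pedagogical crowdsourcing pays workers for improving while it teaches them from examples. The main value-alignment theorem of Yang, Xue and Gomes says that a worker who collects a fraction $\omega$ of the maximum bonus achieves at least a fraction $\omega$ of the improvement of a model student. Their proof uses the inequality of arithmetic and geometric means to reduce to constant earnings, and then an inductive lemma to compare two learning trajectories. We give a direct proof that needs neither step. We differentiate a product with respect to the improvement ratio, replace the resulting denominators by a common one, and integrate. The proof allows negative credits and workers who exceed their targets, and a change of variables gives the optimal bound. For completeness, we also prove the accompanying guarantee for greedy teaching and clarify its scope.

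## KEYWORDS

Crowdsourcing; Incentives; Machine teaching; Value-alignment; Elementary inequalities

## 1 INTRODUCTION

A requester who needs better labels can pay for quality [5] or teach the workers [9]. Yang, Xue and Gomes [11] combine these tools in a game between a teacher and a student. In each round, the student is asked to remove a fraction $\gamma$ of the remaining error and is credited according to the progress made. Their main result on value-alignment [11, Theorem 4.3] says that the money is well spent: an average credit of $\omega$ guarantees

$$\Delta\ge\omega\bar\Delta,$$

where $\Delta$ is the student's total improvement and $\bar\Delta$ is that of a student who meets every target exactly. Two features of the game prevent us from simply adding up the rounds:

- **Moving targets.** The progress needed for one credit depends on the student's history.
- **Negative credits.** A student may get worse, pay a penalty, and then be paid again for recovering.

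The proof in [11] treats these issues in stages. Its Lemma 4.2 handles a student with constant credits, using two monotonicity properties and an induction against the model student. The general case introduces uncapped improvement ratios, expresses the final error as a product, and invokes the inequality of arithmetic and geometric means (AM–GM) to return to the lemma. We know of no other published proof. One could shorten it by replacing the lemma with a convexity argument, as Goemans and Williamson [2] do for a similar product. That route still leaves the unequal credits to AM–GM. This is a real part of the difficulty, since the theorem itself implies AM–GM (Section 5.1).

Our contribution is a proof with no such reduction. **We obtain value-alignment from one termwise comparison.** Let $\omega_1,\dots,\omega_n\le1$ be the credits, let $\omega_j$ be the smallest nonnegative one, and put $P(x)=\prod_t(1-x\omega_t)$. Then

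$$-P'(x)=\sum_t\frac{\omega_tP(x)}{1-x\omega_t}\ \ge\ \sum_t\frac{\omega_tP(x)}{1-x\omega_j}\ \ge\ n\omega(1-x)^{n-1},$$

and integration over $[0,\gamma]$ gives the theorem. No auxiliary lemma or quoted inequality is used. The full proof is in Section 4.1 and depends only on Section 2.2.

The product $P(\gamma)$ comes from [11]. Integrating the derivative of a multilinear function along a ray is a familiar device, used for example by Owen [8]. The sign comparison is of the kind that proves Chebyshev's sum inequality [4]. What we add is their application here, in which the choice of $\omega_j$ settles both issues at once.

Section 3 treats the teacher's guarantees [11, Theorems 3.8 and 3.9], so that both sides of the game are covered. We claim no new idea there: the surrogate is due to Singla et al. [9], and the argument specializes that of Nemhauser, Wolsey and Fisher [7]. For background on teaching see [3], and for teachers with imperfect knowledge see [1].

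## 2 MODEL OF THE PEDAGOGICAL GAME

We recall the parts of the model of [11] that the proofs use.

**Table 1: Notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\eta_t$ | Performance in round $t$ | $\varepsilon_t$ | Error $1-\eta_t$ |
| $\gamma$ | Improvement ratio | $n=N-1$ | Number of credited rounds |
| $\omega_t$ | Credit in round $t$ | $\omega$ | Average credit |
| $\Delta$ | Student's improvement | $\bar\Delta$ | Model student's improvement |

### 2.1 Classification Settings

The teacher holds a finite set $\mathcal G$ of correctly labeled examples. The student holds a *belief* $\rho$, which is a positive probability distribution on a finite set $\mathcal H$ of binary hypotheses containing the target concept $h^*$. Write $u(h)$ for the accuracy of $h$ on $\mathcal G$. The *performance* of the student is $\eta(\rho)=\sum_h\rho(h)u(h)\in[0,1]$.

### 2.2 Targets and Credits

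Fix $\gamma\in(0,1)$ and $n\ge1$, and let $\eta_0,\dots,\eta_n$ be the student's performances. As in the value-alignment analysis of [11], the teacher measures them accurately.

**Definition 2.1 (Target and Credit).** For $1\le t\le n$, the target is $\tilde\eta_t=\eta_{t-1}+\gamma(1-\eta_{t-1})$ and the credit is

$$\omega_t=\begin{cases}1,&\eta_t\ge\tilde\eta_t,\\[2pt] \dfrac{\eta_t-\eta_{t-1}}{\tilde\eta_t-\eta_{t-1}},&\eta_t<\tilde\eta_t.\end{cases}$$

The average credit is $\omega=\frac1n\sum_t\omega_t$, and the overall improvement is $\Delta=\eta_n-\eta_0$.

We consider plays in which all credits are defined, which excludes only a fall from performance exactly $1$. In terms of the errors $\varepsilon_t=1-\eta_t$, both cases of the definition give

$$\omega_t\le1\qquad\text{and}\qquad\varepsilon_t\le(1-\gamma\omega_t)\,\varepsilon_{t-1}.\tag{1}$$

**Definition 2.2 (Model Student).** The model student starts at $\eta_0$ and meets each of its own targets exactly. Its error is multiplied by $1-\gamma$ in every round, so its overall improvement is

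$$\bar\Delta=\bigl(1-(1-\gamma)^n\bigr)\varepsilon_0 .$$

## 3 ON TEACHER'S SELECTION OF EXAMPLES

Fix a round, the set $o\subseteq\mathcal G$ of examples already revealed, and a belief $\rho$ with error $\varepsilon=1-\eta(\rho)$. For an example $z$, the likelihood $\sigma(h,z)$ is $1/(1+e^{-\alpha})$ if $h$ labels $z$ correctly and $1/(1+e^{\alpha})$ otherwise, where $\alpha>0$. For $S\subseteq\mathcal G\setminus o$, put

$$q_h(S)=\rho(h)\prod_{z\in o\cup S}\sigma(h,z),\qquad Z(S)=\sum_hq_h(S),\qquad W(S)=\sum_h(1-u(h))\,q_h(S).$$

The Bayesian student of [11] has error $W(S)/Z(S)$ after seeing $S$, and the *surrogate performance* is $1-W(S)$. The function $W$ is nonincreasing in $S$, and $W(\emptyset)\le\varepsilon$. The greedy teacher repeatedly adds an example that minimizes $W$.

**THEOREM 3.1** ([11, Theorems 3.8 and 3.9]). *Let $\beta\in(0,1]$, $\xi\in(0,1)$ and $\tau=\beta(1-\gamma)\varepsilon$.*

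*(a) Any set $S$ with $W(S)\le\tau$ and $Z(S)\ge\beta$ brings the student to the target.*

*(b) Suppose that some set $O$ has $W(O)\le(1-\xi)\tau$, and let $k=\mathtt{OPT}$ be the least size of such a set. Then the greedy teacher reaches $W(S)\le\tau$ within $\bigl\lceil k\ln\frac1{\xi\beta(1-\gamma)}\bigr\rceil$ steps.*

PROOF. For (a), the new error is $W(S)/Z(S)\le\tau/\beta=(1-\gamma)\varepsilon$.

For (b), take such a set $O$ of size $k$. If $k=0$, no step is needed. Otherwise, suppose that the current set $S$ has $W(S)>\tau$, so that $O\not\subseteq S$, and let $S'$ be the next greedy set. Then

$$W(S)-W(O)\le W(S)-W(S\cup O)\le\sum_{z\in O\setminus S}\bigl(W(S)-W(S\cup\{z\})\bigr)\le k\bigl(W(S)-W(S')\bigr).$$

The middle step is the union bound $1-\prod_z\sigma(h,z)\le\sum_z(1-\sigma(h,z))$, summed over $h$ with weights $(1-u(h))q_h(S)$. Hence $W(S')-W(O)\le(1-1/k)(W(S)-W(O))$. After $\ell$ such steps, $W\le(1-\xi)\tau+e^{-\ell/k}\varepsilon$, which is at most $\tau$ for the stated $\ell$. □

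The requirement $Z(S)\ge\beta$ is the condition on $\beta$ in [11]. When the belief is unidentifiable, the stopping rule of [11] imposes the two conditions in (a) on every belief compatible with the observations, so (a) applies to each of them. Part (b) concerns a fixed belief, as does its proof in [11]. Section 5.2 shows that it does not extend to greedy optimization of the worst case over beliefs.

## 4 ON STUDENT'S EARNINGS AND PROGRESS

This section makes no assumption about how the student learns or how the examples are chosen.

### 4.1 Value-Alignment: One Comparison Suffices

**THEOREM 4.1** ([11, Theorem 4.3]). *A student with average credit $\omega\in[0,1]$ has overall improvement $\Delta\ge\omega\bar\Delta$.*

PROOF. For $0\le x\le\gamma$, let $P(x)=\prod_{t=1}^n(1-x\omega_t)$. By (1), every factor is at least $1-x>0$, and $\varepsilon_n\le P(\gamma)\varepsilon_0$.

Since $\omega\ge0$, some credit is nonnegative. Let $\omega_j$ be the smallest such credit. No credit lies strictly between $0$ and $\omega_j$, so for every $t$,

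$$\frac{\omega_t}{1-x\omega_t}-\frac{\omega_t}{1-x\omega_j}=\frac{x\,\omega_t(\omega_t-\omega_j)}{(1-x\omega_t)(1-x\omega_j)}\ge0 .$$

Therefore

$$-P'(x)=\sum_t\frac{\omega_tP(x)}{1-x\omega_t}\ \ge\ \sum_t\frac{\omega_tP(x)}{1-x\omega_j}=n\omega\prod_{t\ne j}(1-x\omega_t)\ \ge\ n\omega(1-x)^{n-1}.$$

Integrating from $0$ to $\gamma$ gives

$$1-P(\gamma)\ge\omega\bigl(1-(1-\gamma)^n\bigr).\tag{2}$$

Thus $\Delta=\varepsilon_0-\varepsilon_n\ge(1-P(\gamma))\varepsilon_0\ge\omega\bar\Delta$. □

In particular, a teacher who pays a total bonus $r=n\omega>0$ obtains a final performance of at least $\eta_0+(r/n)\bar\Delta$.

### 4.2 Sharpness: Constant Credits Are the Worst Case

The inequality $\Delta\ge\omega\bar\Delta$ is the conclusion proved and used in [11], although the wording of their Theorem 4.3 omits the factor $\omega$. The factor is necessary, since $\Delta=\omega\bar\Delta$ when $n=1$ and $\omega<1$. That wording can also be read as a comparison with a student who earns exactly $\omega$ in every round. This sharper bound, which occurs within their proof, follows from (2) by a change of variables.

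**COROLLARY 4.2.** *If $\omega\in[0,1)$, then $\Delta\ge\bigl(1-(1-\gamma\omega)^n\bigr)\varepsilon_0$, with equality when every credit equals $\omega$.*

PROOF. The proof of (2) applies to any ratio in $(0,1)$ and any real numbers at most $1$ with nonnegative mean. Apply it to

$$\gamma'=\frac{\gamma(1-\omega)}{1-\gamma\omega}\in(0,1),\qquad\omega_t'=\frac{\omega_t-\omega}{1-\omega}\le1 .$$

The $\omega'_t$ have mean zero, so $\prod_t(1-\gamma'\omega'_t)\le1$. Since $1-\gamma\omega_t=(1-\gamma\omega)(1-\gamma'\omega'_t)$, we get $\varepsilon_n\le P(\gamma)\varepsilon_0\le(1-\gamma\omega)^n\varepsilon_0$. If every credit equals $\omega<1$, then $\varepsilon_t=(1-\gamma\omega)\varepsilon_{t-1}$ in every round, and equality holds. □

## 5 EXAMPLES

The following two examples support remarks made above. No proof in the earlier sections depends on them.

### 5.1 Value-Alignment Contains AM–GM

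Let $c_1,\dots,c_n>0$ have mean $1$, and let $\delta\in(0,1)$. Choose $\gamma\in(\delta,1)$ with $1-\gamma\le(1-\delta)\min_tc_t$. Consider a student whose error is multiplied by $(1-\delta)c_t$ in round $t$, with $\varepsilon_0>0$ small enough that all errors stay below $1$.

The credits are $\omega_t=(1-(1-\delta)c_t)/\gamma$, with mean $\delta/\gamma\in(0,1)$. Theorem 4.1 gives $\Delta\ge0$, that is, $(1-\delta)^n\prod_tc_t\le1$. Letting $\delta\to0$ yields $\prod_tc_t\le1$, which is AM–GM.

Thus Section 4.1 also does the work that [11] delegates to a citation. Many proofs of AM–GM are known (see [4, 10]), and we claim no novelty for this special case.

### 5.2 Worst-Case Greedy Teaching Can Exceed the Bound

Algorithm 1 of [11] greedily minimizes $F(S)=\sup_\rho W(S)$, where $\rho$ ranges over a class of observationally equivalent beliefs. Greedy selection is known to be unreliable for worst-case objectives [6]. We show that Theorem 3.1(b) fails with $F$ in place of $W$.

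**Setup.** Take 19 equally likely examples $a_1,a_2,b_0,\dots,b_{16}$, none yet revealed. Besides $h^*$, take hypotheses $h_{ij}$ for $i\in\{1,2\}$ and $0\le j\le16$, where $h_{ij}$ is wrong exactly on $a_i$ and $b_j$. The distribution of the student's answers determines precisely the row and column sums of the array $\rho(h_{ij})$. Consider the class in which both rows sum to $1/4$, column $0$ sums to $1/3$, and every other column sums to $1/96$. Then $\rho(h^*)=1/2$ and $\varepsilon=1/19$.

**Greedy behavior.** In the limit $\alpha=\infty$, an example deletes its row or column, and $W/\varepsilon$ is twice the surviving mass of the array. The teacher first chooses $b_0$, which gives $F/\varepsilon=1/3$, against $1/2$ for $a_i$ and $47/48$ for any other $b_j$.

The surviving mass is now $1/6<1/4$, so an arbitrarily large share of it can lie in either row. From then on, adding an $a_i$ leaves $F$ unchanged, whereas each new $b_j$ lowers $F/\varepsilon$ by $1/48$. After nine steps, $W=\varepsilon/6$ for every belief in the class. In contrast, $F(\{a_1,a_2\})=0$. Also, $Z(S)\ge1/2$ for every $S$.

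**Comparison with the bound.** Take $\gamma=9/10$, $\beta=1/3$ and $\xi=1/2$. As $\alpha\to\infty$, both $W$ and $Z$ converge uniformly over beliefs and sets. The comparisons above are strict, apart from ties among $b_1,\dots,b_{16}$. So for large finite $\alpha$, the first nine choices are the same up to those ties, $Z\ge\beta$ everywhere, and $\mathtt{OPT}\le2$ for the objective $F$.

The bound would promise the target within $\lceil2\ln60\rceil=9$ examples. Throughout those steps, however, the error satisfies $W/Z\ge W>\varepsilon/10$, and the target is missed.

## 6 CONCLUSION & FUTURE WORK

The value-alignment theorem of [11] follows from the product rule and one sign comparison, with no appeal to AM–GM and no separate treatment of constant credits. The same inequality yields the optimal bound after a change of variables. On the teacher's side, it remains to find a selection rule whose number of examples is near-optimal for a whole class of observationally equivalent beliefs. The saturation method of [6] is a natural starting point.
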